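# Which Uncertainty Sets Can a One-Class Network Describe, and With How Many Outputs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goerigk and Kurtz proposed to use the preimage of a Euclidean ball under a piecewise affine neural network as an uncertainty set for robust optimization. We ask which sets arise in this way, and what the dimension of the ball contributes. For scenarios in $\mathbb R^N$, we show that $N+1$ output neurons always suffice. For $N\ge3$ this number is optimal, and reaching it can be exponentially expensive. We give a convex set that is described by a shallow network of linear size with $N+2$ outputs, while every network with $N+1$ outputs needs $\Omega(2^N/N^2)$ parameters, at any depth and with arbitrary real weights. We also characterize the describable compact sets whose boundary contains no line segment, and derive an explicit criterion for unions and intersections of ellipsoids. All unions and intersections of finitely many balls can be described. For $N\ge3$, the intersection of two generic crossing ellipsoids and the classical ball-box set cannot, even up to taking convex hulls.

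**Keywords:** Robust optimization; one-class classification; expressivity of neural networks

## 1 Introduction

A robust optimization model protects a decision against all scenarios in an uncertainty set, so the available shapes of this set determine what can be modeled. Intersections of ellipsoids [BN99] and the intersection of a ball with a box [BN00] are among the oldest choices. Data-driven methods have added unions of ellipsoids [CH15, HHL17], unions of balls [AB20] and polyhedra obtained from support vector clustering [SHY17].

In [GK20], the one-class model of [RVG+18] is used for this purpose. A network maps each scenario to a feature space, and the scenario is accepted if its image lies in a given ball. The approach was extended to conditional robust optimization in [CBD22]. It is shown in [GK20] that the resulting sets are finite unions of polyhedra, each intersected with a convex quadratic constraint. Conversely, single ellipsoids, polyhedra and the binary solutions of linear systems are shown to be special cases. These two results leave a gap, which contains all of the curved sets listed above. They also leave open the role of the feature dimension, which is set to 50 in experiments with up to 189 uncertain parameters. We know of no later work that settles either point.

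Much more is known about the functions that networks compute. ReLU networks represent exactly the continuous piecewise affine functions [ABMM18], and a recent preprint shows that two hidden layers are enough [BHR+26]. This does not tell us which sets are preimages of a ball. Regarding size, exponential lower bounds at unrestricted depth are proved in [HL24] for monotone and input-convex networks. In [KM26], square roots of primes are used to prove a trade-off between width and depth for general networks, which becomes trivial at linear depth.

In this work we study which sets a one-class network can describe exactly, and how many outputs it needs. Two of our tools come from other fields. The first is the folding theorem for polyhedral spaces of Zalgaller, Krat and Akopyan [Zal58, Kra04, Ako07], together with Brehm's extension theorem [Bre81]. The second is the principle that a short computation cannot produce too many independent algebraic numbers [Str74, HS80, BH99]. In our application the target set is rational, and the algebraic numbers are forced by the output dimension alone.

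*We obtain the following results:*

- Every network can be replaced by one with $N+1$ outputs that gives the same uncertainty set for every radius (Theorem 3).
- A compact set without segments in its boundary can be described if and only if it is defined, along its boundary, by a continuous spline with strictly convex quadratic pieces (Theorem 4).
- For unions and intersections of ellipsoids in general position, this becomes a factorization condition. For intersections it can be checked pair by pair if $N\ge4$, but not if $N=3$ (Theorem 6 and Section 4.3).
- For $N\ge3$, no network reproduces the robust counterpart of a proper intersection of an ellipsoid and a polytope (Corollary 7).
- The bound $N+1$ is sharp for $N\ge3$, and one further output can reduce the necessary size from $\Omega(2^N/N^2)$ to $O(N)$ (Theorem 8).

## 2 Preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. All cones are convex and polyhedral. A map is *piecewise affine* if its domain is a finite union of closed polyhedra on each of which it is affine. It is *piecewise linear* if these polyhedra can be chosen as cones on which it is linear.

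Finitely many polyhedra can always be refined to a polyhedral complex, using the arrangement of their defining hyperplanes. In the case of cones, adding the coordinate hyperplanes gives a fan of pointed cones.

An *ellipsoid* is a set $\{q\le0\}$, where $q$ is a strictly convex quadratic polynomial with negative minimum. A polynomial *splits* if it is a product of two real affine functions, which may be constant.

### 2.2 Robust Optimization with Network Sets

A *network* $f:\mathbb R^N\to\mathbb R^p$ with $p$ *outputs* is a composition of layers $y\mapsto\sigma^l(W^ly+b^l)$, where each $\sigma^l:\mathbb R\to\mathbb R$ is piecewise affine and acts componentwise. For a center $\bar c\in\mathbb R^p$ and a radius $R\ge0$, we call

$$U=\{c\in\mathbb R^N:\varphi(c)\le0\},\qquad \varphi(c):=\|f(c)-\bar c\|^2-R^2,$$

a *network set*. This is the set of [GK20] for the Euclidean norm, which is the norm used in training. The *size* of the description is the number of nonzero values among the weights, the biases, the entries of $\bar c$, and the slopes and intercepts of each layer's activation.

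The *pieces* of $f$ are the closures of the full-dimensional regions of constant activation pattern. They are finitely many polyhedra that cover $\mathbb R^N$, and $f$ is affine on each of them [GK20]. Conversely, every piecewise affine map $\mathbb R^N\to\mathbb R^p$ is computed by a ReLU network with an affine last layer [ABMM18]. If the map is piecewise linear, no biases are needed [HBDS23, Proposition 2.3].

Two sets give the same robust constraints $\sup_{c\in U}c^\top x\le b$ for all $b$ exactly when their closed convex hulls agree. We therefore prove our negative results for a compact convex set $K$ under the weaker assumption $\operatorname{conv}(U)=K$. In this case $U\subseteq K$, and $U$ contains all extreme points of $K$. Hence

$$\varphi>0\text{ outside }K,\qquad \varphi=0\text{ at every extreme point of }K.\tag{1}$$

### 2.3 Folding Methods

Call a piecewise linear map $g$ *norm-preserving* if $\|g(x)\|=\|x\|$ for all $x$ in its domain. Such a map is an isometry on each cone on which it is linear, so it is 1-Lipschitz on every convex subset of its domain. It is 1-Lipschitz on the whole domain if and only if

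$$\langle g(x),g(y)\rangle\ge\langle x,y\rangle\quad\text{for all }x,y.\tag{2}$$

A *folding* is a norm-preserving map $\mathbb R^n\to\mathbb R^n$, for example the componentwise absolute value. Foldings satisfy (2). Thus, if $g$ satisfies (2) for some pair $x,y$, it still does after composition with a folding.

The two lemmas of this subsection are conic forms of known results. Lemma 1 is Brehm's theorem [Bre81, AT08]. Lemma 2(a) corresponds to the spherical folding theorem, see [Ako07] and [Min15, Theorem 2.6]. We include proofs for completeness.

**Lemma 1.** *Let $X\subseteq\mathbb R^n$ be a finite union of cones, and let $g:X\to\mathbb R^n_+$ be norm-preserving and 1-Lipschitz. Then $g$ extends to a folding.*

*Proof.* Cover $X$ by finitely many cones on which $g$ is linear. Let $a_1,\dots,a_k$ be unit generators of these cones, and put $b_i=g(a_i)$. By induction on $k$, we construct a folding with values in $\mathbb R^n_+$ that maps each $a_i$ to $b_i$. For $k=0$ we take the absolute value.

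Suppose that $\Phi$ works for $i<k$. Write $a=a_k$ and $b=b_k$, and assume $\Phi(a)\ne b$. The piecewise linear function

$$h(x)=\langle x,a\rangle-\langle\Phi(x),b\rangle$$

is nondecreasing in direction $a$, because $\Phi$ is 1-Lipschitz. Moreover, $h(a)>0$ and $h(-a)\le-1$. By homogeneity and continuity, every line parallel to $a$ meets $Z=\{h=0\}$. Define

$$\Psi=\Phi\ \text{ on }\{h\le0\},\qquad \Psi(y+\tau a)=\Phi(y)+\tau b\ \text{ for }y\in Z,\ \tau\ge0 .$$

If both $y$ and $y+\tau a$ lie in $Z$, then $\Phi(y+\tau a)-\Phi(y)$ has norm at most $\tau$ and inner product $\tau$ with $b$, so it equals $\tau b$. Hence $\Psi$ is well defined on $\mathbb R^n$.

If $\Phi$ is linear on a cone $C\subseteq Z$, the graph of $\Psi$ over $C+\mathbb R_+a$ is a convex cone, so $\Psi$ is linear there. Further, $h(y)=0$ gives $\|\Phi(y)+\tau b\|=\|y+\tau a\|$. Thus $\Psi$ is a folding with values in $\mathbb R^n_+$. Taking $y=0$ shows $\Psi(a)=b$. For $i<k$ we have $h(a_i)\le0$ by (2), so $\Psi(a_i)=b_i$. This completes the induction.

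Let $\Phi$ be the final folding, and let $x=\sum\lambda_ia_i$ be a nonnegative combination of the generators of one cone. Then

$$\langle\Phi(x),g(x)\rangle=\sum\lambda_i\langle\Phi(x),\Phi(a_i)\rangle\ge\|x\|^2 .$$

Both vectors have norm $\|x\|$, so $\Phi(x)=g(x)$. ∎

**Lemma 2.** *The following statements hold for every $k\ge0$.*

*(a) Let $X$ be a finite union of cones of dimension at most $k$. Let $q:X\to\mathbb R$ agree on each of these cones with a positive definite quadratic form. Then $q=\|g\|^2$ for a piecewise linear map $g:X\to\mathbb R^k$.*

*(b) Let $A,B$ be cones in a Euclidean space with $\dim(A\cap B)\le k$, and let $g:A\cup B\to\mathbb R^m$ be norm-preserving. Then $\Phi\circ g$ is 1-Lipschitz for some folding $\Phi$.*

*Proof.* We use induction on $k$. For $k\ge1$, statement (b) for $k-1$ implies the following.

(∗) If $g$ is norm-preserving on a finite union of cones of dimension at most $k$, then $\Phi\circ g$ is 1-Lipschitz and nonnegative for some folding $\Phi$.

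Indeed, refine the cones to a fan. Two distinct cones of the fan meet in dimension at most $k-1$. We apply (b) to these pairs one after another and finish with the absolute value.

*Part (a).* The case $k=0$ is trivial. Otherwise, refine $X$ to a fan of pointed cones and treat these in order of dimension, starting with $g(0)=0$. The next cone $C$ meets the previous ones exactly in its relative boundary $\partial C$. Equip the span of $C$ with the inner product of its quadratic form, and identify it isometrically with a subspace of $\mathbb R^k$. Then $g|_{\partial C}$ is norm-preserving. By (∗), we can compose all of $g$ with a folding so that $g|_{\partial C}$ becomes 1-Lipschitz and nonnegative. Lemma 1 now extends $g$ to $C$.

*Part (b).* By induction we may assume $\dim(A\cap B)=k$, and hence $m\ge k$. Let $V_0=\mathbb R^k\times\{0\}\subseteq\mathbb R^m$. We first arrange that $g(A\cap B)\subseteq V_0$, which is automatic for $k=0$. For $k\ge1$, part (a) and (∗) give a nonnegative, norm-preserving, 1-Lipschitz map $g(A\cap B)\to V_0$. We extend it by Lemma 1 and compose $g$ with this folding.

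Now cover $A$ and $B$ by finitely many subcones $A_i$ and $B_j$ on which $g$ is linear. Consider a pair for which $V=\operatorname{span}(A_i\cap B_j)$ has dimension $k$. Write $x=x'+x''$ with $x'\in V$ and $x''\perp V$.

The projections of $A_i$ and $B_j$ to $V^\perp$ meet only in $0$. To see this, let $x\in A_i$ and $y\in B_j$ with $x''=y''$. Then $x+r_1=y+r_2$ for some $r_1,r_2\in A_i\cap B_j$. This point lies in $A_i\cap B_j$, so $x\in V$. Since the projections are closed cones, there is $\gamma<1$ with

$$\langle x'',y''\rangle\le\gamma\|x''\|\|y''\|\qquad(x\in A_i,\ y\in B_j).$$

We use the same $\gamma$ for all such pairs.

There is a folding $\Psi$ of $V_0^\perp$ with $\langle\Psi(v),\Psi(w)\rangle\ge\gamma\|v\|\|w\|$ for all $v,w$. If $V_0^\perp\neq\{0\}$, it is obtained from Lemma 1 by sending the rays through a sufficiently fine finite net of the unit sphere to a single coordinate ray. Let $\Phi=\mathrm{id}_{V_0}\oplus\Psi$. The linear isometries given by $g$ on $A_i$ and $B_j$ agree on $V$ and map it onto $V_0$. Therefore

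$$\langle\Phi g(x),\Phi g(y)\rangle\ge\langle x',y'\rangle+\gamma\|x''\|\|y''\|\ge\langle x,y\rangle .$$

This establishes (2) for all these pairs at once. The finitely many remaining pairs satisfy $\dim(A_i\cap B_j)<k$, and we treat them one after another by the induction hypothesis. ∎

## 3 Describing Uncertainty Sets via Neural Networks

### 3.1 Output Dimension and Characterization

We begin by observing that, because of the folding theorem, feature spaces of dimension above $N+1$ produce no new sets.

**Theorem 3.** *For every network $f$ on $\mathbb R^N$ and every center $\bar c$, there are a ReLU network $f'$ with $N+1$ outputs and a center $\bar c'$ such that*

$$\|f'(c)-\bar c'\|=\|f(c)-\bar c\|\quad\text{for all }c\in\mathbb R^N .$$

*If $f$ is a ReLU network without biases, then $f'$ can be chosen without biases.*

*Proof.* The map $f-\bar c$ sends each piece into a linear subspace of dimension at most $N+1$. Apply Lemma 2(a) to the union of these subspaces with $q=\|\cdot\|^2$. Then take $f'=g\circ(f-\bar c)$ and $\bar c'=0$.

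In the case without biases, write $\bar c=\|\bar c\|e$ for a unit vector $e$, and decompose $f=\langle f,e\rangle e+f^\perp$. The map $f^\perp$ sends each piece into a subspace of dimension at most $N$. Lemma 2(a) gives a map $g$ into $\mathbb R^N$ on the union of these subspaces. Take the piecewise linear map $f'=(\langle f,e\rangle,\ g\circ f^\perp)$ and $\bar c'=(\|\bar c\|,0)$. ∎

Next we determine which sets occur. A *boundary spline* of a compact set $K\subset\mathbb R^N$ is a function $\psi$ on a finite union $M\supseteq\partial K$ of polytopes, of any dimensions, such that

1. on each of the polytopes, $\psi$ agrees with a strictly convex quadratic polynomial, and
2. $K\cap M=\{\psi\le0\}$, and $\psi=0$ on $\partial K$.

**Theorem 4.** *Every compact set $K$ with a boundary spline is a network set. If $\partial K$ contains no line segment, the converse holds as well.*

*Proof.* Let $\psi$ be a boundary spline with polytopes $P_i$ and polynomials $q_i$. Choose $\varepsilon>0$ such that all $1+\varepsilon q_i$ are positive on $\mathbb R^N$. Their homogenizations are positive definite forms on $\mathbb R^{N+1}$, and they agree on the intersections of the cones over $P_i\times\{1\}$. Lemma 2(a), followed by the absolute value, gives a piecewise affine map

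$$f_0:M\to\mathbb R^{N+1}_+,\qquad\|f_0\|^2=1+\varepsilon\psi .$$

We extend $f_0$ to $\mathbb R^N$. Take a box containing $K\cup M$ in its interior. Subdivide it so that $M$ is a subcomplex on whose faces $f_0$ is affine. After barycentric subdivision, every simplex meets $M$ in one face, which may be empty. At the vertices, set

$$f(v)=\begin{cases}f_0(v)&\text{if }v\in M,\\ 0&\text{if }v\in K\setminus M,\\ 2\cdot\mathbf 1&\text{otherwise.}\end{cases}$$

Interpolate affinely, and put $f=2\cdot\mathbf 1$ outside the box. We claim that $K=\{\|f\|\le1\}$. This is clear on $M$ and outside the box.

Let $\Delta\not\subseteq M$ be a simplex and $F=\Delta\cap M$. The set $\Delta\setminus F$ is convex, dense in $\Delta$ and disjoint from $\partial K$. So it lies either in $K$ or in its complement.

In the first case $\Delta\subseteq K$. All vertex values then have norm at most 1, and so $\|f\|\le1$ on $\Delta$.

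In the second case every point of $F$ lies outside $K$ or on $\partial K$, so $\|f_0\|\ge1$ on $F$. A value of $f$ on $\Delta\setminus F$ is either $2\cdot\mathbf 1$ or of the form $(1-\lambda)y+2\lambda\mathbf 1$, with $0<\lambda<1$, $y\ge0$ and $\|y\|\ge1$. The inner product of the latter with $y/\|y\|$ is at least $1+\lambda$. Hence $\|f\|>1$ on $\Delta\setminus F$, which proves the claim.

For the converse, let $K=\{\varphi\le0\}$ be a network set. Take a hyperplane arrangement on whose faces $f$ is affine and which includes the sides of a box around $K$. Let $M$ be the union of the faces $P$ whose relative interior meets $\partial K$. These are polytopes, and $\varphi|_M$ satisfies condition 2.

Suppose that $f$ is constant on such a face $P$ along a direction $v\ne0$ parallel to $P$. Choose $z\in\partial K$ in the relative interior of $P$, and points $z_n\notin K$ converging to $z$. We may assume that all $z_n$ lie in one face $P'\supseteq P$. Fix $\tau$ such that $z+\tau v$ is in the relative interior of $P$. The inequalities of $P'$ that are tight at $z$ are constant along $v$, and the others are strict at $z+\tau v$. For large $n$, therefore, $z_n+\tau v\in P'$ and $f(z_n+\tau v)=f(z_n)$. It follows that $z+\tau v\in\partial K$ for all small $\tau$, a contradiction.

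Thus $f$ is injective on $P$, and $\varphi|_P$ is given by a strictly convex quadratic on the affine hull of $P$. Composing with the orthogonal projection onto this hull and adding the squared distance to it gives a strictly convex quadratic on $\mathbb R^N$. This is condition 1. ∎

The converse needs some assumption, since a full-dimensional polytope in dimension $N\ge2$ is a network set without a boundary spline. The assumption made here holds for all strictly convex bodies and for all finite unions and intersections of ellipsoids.

### 3.2 Unions and Intersections of Ellipsoids

The polynomial of a spline can only change along hyperplanes. We now show how restrictive this is for $N\ge3$. Fix a network set $\{\varphi\le0\}$ and an ellipsoid $\{q\le0\}$. A *patch* is a nonempty, connected, relatively open set $S\subseteq\{q=0\}$ such that $\varphi=0$ on $S$, and $\varphi>0$ at all points with $q>0$ in some neighborhood of $S$.

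**Lemma 5.** *Let $N\ge3$.*

*(a) For every patch $S$ there is $t>0$ such that $\varphi=tq$ on each piece whose interior meets $S$. These pieces cover the closure $\overline S$.*

*(b) Let $(S,q,t)$ and $(S',q',t')$ be as in (a). If $\overline S\cap\overline{S'}$ contains a smooth manifold $\Gamma$ of dimension $N-2$, then $tq-t'q'$ splits.*

*Proof.* *(a)* If the interior of a piece $P$ meets $S$, the quadratic polynomial $\varphi|_P$ vanishes on an open part of the irreducible quadric $\{q=0\}$. It therefore equals $t_Pq$ for a constant $t_P$, and the sign condition gives $t_P>0$. Hyperplanes meet $S$ in nowhere dense sets, so these pieces cover a dense subset of $S$. Being finitely many and closed, they cover $\overline S$.

If two such pieces $P,P'$ share two points of $S$, evaluating at the midpoint, where $q<0$, gives $t_P=t_{P'}$. So only finitely many points of $S$ lie in pieces with different constants. Since $S$ is a connected manifold of dimension at least two, it stays connected when these points are removed. The values of $t_P$ partition the remainder into finitely many nonempty relatively closed sets. Hence there is only one value.

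*(b)* The manifold $\Gamma$ is covered by finitely many polyhedra $P\cap P'$ on which $tq=\varphi=t'q'$. One of them contains a nonempty open part of $\Gamma$. This polyhedron has dimension at least $N-1$, since otherwise that part would be open in an affine space of dimension $N-2\ge1$, and $\{q=0\}$ would contain a segment. So $tq-t'q'$ vanishes on a hyperplane, and hence splits. ∎

Ellipsoids $E_i=\{q_i\le0\}$, $i\in[k]$, are in *general position* if at every point the gradients of those $q_i$ that vanish there are linearly independent. Let $K$ be their union or their intersection. A *facet* $F$ of $K$ is a connected component of some $\partial K\cap\partial E_i$, and we then write $q_F=q_i$.

**Theorem 6.** *Let $N\ge3$, and let $K\neq\emptyset$ be the union or the intersection of ellipsoids in general position. The following are equivalent.*

*(i) $K$ is a network set.*

*(ii) There are weights $t_F>0$ such that $t_Fq_F-t_Gq_G$ splits whenever the facets $F$ and $G$ meet.*

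*If $K$ is the intersection, they are also equivalent to*

*(iii) $K$ is the convex hull of a network set.*

*If $K$ is the intersection and $N\ge4$, they are also equivalent to*

*(iv) whenever two facets $F$ and $G$ meet, $q_F-tq_G$ splits for some $t>0$.*

*Proof.* Near a point of $\partial K$, we can use the vanishing $q_i$ as local coordinates $y_1,\dots,y_r$. Then $\partial K$ is locally the boundary of $\{y_1,\dots,y_r\le0\}$ for the intersection, and of $\{y_1,\dots,y_r\ge0\}$ for the union. Hence there are finitely many facets, and each is a compact connected manifold with corners, whose relative interior is connected and dense in it. Two facets that meet share a manifold of dimension $N-2$.

*(i) or (iii) implies (ii).* The relative interior of each facet is a patch. In case (iii) this follows from (1), as all boundary points of $K$ are extreme. Now apply Lemma 5.

*(ii) implies (i).* Consider the intersection. Choose $\eta>0$ smaller than half the distance between any two distinct facets of the same ellipsoid. For $c$ within distance $\eta$ of $\partial K$, define

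$$\psi(c)=\max\{t_Fq_F(c):\operatorname{dist}(c,F)\le\eta\}.$$

Let $z\in\partial K$ and $\|c-z\|\le\eta$. All facets through $z$ take part in this maximum. If another facet $F$ takes part, then $q_F(z)<0$, because otherwise $z$ would lie on a second facet of the same ellipsoid within distance $2\eta$ of $F$. On a small cube centered at $z$, we therefore have $\psi=\max_{F\ni z}t_Fq_F$, and $K$ is given there by $\psi\le0$.

Finitely many of these cubes cover $\partial K$. Cut them along the hyperplanes given by the nonconstant affine factors in (ii). On each resulting polytope, $\psi$ equals a single $t_Fq_F$. Thus $\psi$ is a boundary spline, and Theorem 4 applies. For the union, replace the maximum by a minimum and $q_F(z)<0$ by $q_F(z)>0$.

For the intersection, it is immediate that (i) implies (iii) and that (ii) implies (iv).

*(iv) implies (ii).* The quadratic part of a sum of $j$ split polynomials vanishes on a subspace of dimension at least $N-j$. Consequently,

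$$\text{no nonzero multiple of }q_F\text{ is a sum of fewer than }N\text{ split polynomials.}\tag{3}$$

In particular, the number $t=t_{FG}$ in (iv) is unique. If $F,G,H$ have a common point, then

$$(1-t_{FG}t_{GH}t_{HF})\,q_F=(q_F-t_{FG}q_G)+t_{FG}(q_G-t_{GH}q_H)+t_{FG}t_{GH}(q_H-t_{HF}q_F).$$

Since $N\ge4$, (3) gives $t_{FG}t_{GH}t_{HF}=1$.

Enlarge the facets slightly to connected open subsets of $\partial K$ with the same intersection pattern. The numbers $\log t_{FG}$ form a Čech 1-cocycle of this cover with real coefficients. The first Čech cohomology of an open cover injects into that of the space, which vanishes because $\partial K$ is homeomorphic to $S^{N-1}$. Hence $t_{FG}=t_G/t_F$ for positive constants $t_F$, which is (ii). ∎

In the decomposition of [GK20], a network set consists of quadratic sets intersected with polyhedra. The next result shows that one such part is, in general, not itself a network set.

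**Corollary 7.** *Let $N\ge3$, let $E$ be an ellipsoid and $T$ a polytope. Suppose that $K=E\cap T$ has interior points and differs from both $E$ and $T$. Then $K$ is not the convex hull of a network set.*

*Proof.* We first find a facet of $T$ that meets both the interior and the complement of $E$. Some facet meets the interior, since $E\not\subseteq T$ and $K$ has interior points. If a facet is contained in $E$, each neighboring facet shares a segment with it and hence meets the interior of $E$. So if no facet were as desired, all facets would lie in $E$, contradicting $T\not\subseteq E$.

The hyperplane $H$ of the desired facet crosses $\partial E$ transversally at a relative interior point $z$ of that facet. Suppose that $K$ is the convex hull of a network set $U$. By (1), the part of $\partial E$ near $z$ on the inner side of $H$ is a patch. Its closure contains infinitely many points of $H$. By Lemma 5(a), two of them lie in one piece on which $\varphi=tq$, where $E=\{q\le0\}$. Their midpoint lies in $H$ and satisfies $\varphi<0$. Thus $U$ contains points on both sides of $H$, contradicting $U\subseteq T$. ∎

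This applies in particular to the ball-box set $\{c:\|c\|\le\rho,\ \|c\|_\infty\le1\}$ of [BN00], for every $1<\rho<\sqrt N$.

### 3.3 Complexity of Reducing the Output Dimension

Theorem 3 gives no bound on the size of the new network. We now show that its number of outputs is optimal and that an exponential increase in size cannot be avoided.

Let $n=N-1$ and $c=(y,z)\in\mathbb R^n\times\mathbb R$. Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and define

$$f^*(y,z)=\left(\Big(\frac{y_j^+}{2^j+1}+\frac{y_j^-}{2^j-1}\Big)_{j\in[n]},\ \ \sum_{j\in[n]}y_j,\ \ z^-,\ \ z^+\right).$$

This is a ReLU network without biases, with one hidden layer of $2N$ neurons, $N+2$ outputs and size $O(N)$. Its weights are rational numbers of $O(N)$ bits. Let $K_N=\{\varphi^*\le0\}$ be its set for the center $(0,\dots,0,-1)$ and radius 2, so that

$$\varphi^*(y,z)=\sum_{j\in[n]}\Big(\frac{y_j^+}{2^j+1}+\frac{y_j^-}{2^j-1}\Big)^2+\Big(\sum_{j\in[n]}y_j\Big)^2+z^2+2z^+-3 .$$

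This function is strictly convex and coercive. Hence $K_N$ is a strictly convex body, and it contains $0$ in its interior.

**Theorem 8.** *Let $N\ge3$, and let $U$ be a network set with $\operatorname{conv}(U)=K_N$. Every network describing $U$ has at least $N+1$ outputs. If it has exactly $N+1$ outputs, its size is $\Omega(2^N/N^2)$. This holds for any depth, any real weights and any piecewise affine activations.*

*Proof.* The idea is that with $N+1$ outputs, ratios of determinants of the affine pieces must be square roots of exponentially many independent rational numbers.

*Step 1: The pieces.* For $J\subseteq[n]$, put $a_j=2^j+1$ if $j\in J$ and $a_j=2^j-1$ otherwise. Let

$$Q_J=\operatorname{diag}(a_1^{-2},\dots,a_n^{-2})+\mathbf 1\mathbf 1^\top .$$

Consider the two orthants with $y_j\ge0$ for $j\in J$ and $y_j\le0$ for $j\notin J$. On them, $\varphi^*$ equals

$$q_J^-=y^\top Q_Jy+z^2-3\quad(z\le0),\qquad q_J^+=y^\top Q_Jy+(z+1)^2-4\quad(z\ge0).$$

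Let $U$ be described by $f,\bar c,R$ with $p$ outputs. The part of $\partial K_N$ in an open orthant is connected, by radial projection, so it is a patch by (1).

All these patches have the same constant $t$ in Lemma 5(a). Indeed, the closures of the patches in two adjacent orthants share infinitely many points. So there are pieces $P$ and $P'$, one for each patch, that share two of these points. At their midpoint $u$, which lies in both closed orthants, we have $t\varphi^*(u)=\varphi(u)=t'\varphi^*(u)$ and $\varphi^*(u)<0$.

On a piece belonging to $q_J^\pm$, write $f(c)-\bar c=A\binom c1$ with $A\in\mathbb R^{p\times(N+1)}$. The polynomial identity

$$\Big\|A\binom c1\Big\|^2=R^2+t\,q_J^\pm(c)$$

then holds on all of $\mathbb R^N$. Evaluating it for $q_J^+$ at $(y,z)=(0,-1)$ gives $R^2\ge4t$, and hence $R^2-3t>0$.

For each $J$, fix a piece belonging to $q_J^-$. Its matrix $A_J$ satisfies

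$$A_J^\top A_J=\operatorname{diag}\big(tQ_J,\ t,\ R^2-3t\big).$$

The right-hand side is positive definite, so $p\ge N+1$. From now on let $p=N+1$. Taking determinants gives

$$\Big(\frac{\det A_J}{\det A_\emptyset}\Big)^2=\rho_J:=\frac{\det Q_J}{\det Q_\emptyset}\in\mathbb Q_{>0}.\tag{4}$$

*Step 2: Independent square roots.* Regard $\mathbb Q_{>0}$ modulo squares as a vector space over $\mathbb F_2$. Let $r$ be the dimension of the span of the $\rho_J$. We show that $r=\Omega(2^N/N)$.

By the matrix determinant lemma, $\det Q_J=D_J/\prod_ja_j^2$, where

$$D_J=1+\sum_{j\in[n]}a_j^2=D_\emptyset+\sum_{j\in J}2^{j+2}.$$

Thus $\rho_J$ equals $D_J/D_\emptyset$ up to a square, and the $D_J$ span a space of dimension at most $r+1$. The $D_J$ are exactly the integers $D_\emptyset+8k$ with $0\le k<2^n$, and all of them are smaller than $4^{n+1}$.

Let $\ell$ be a prime with $2^{n/2}<\ell\le2^{n-1}$. As $\ell$ is odd, two of the first $2\ell$ terms of this progression are divisible by $\ell$. They differ by $8\ell$, so one of them is divisible by $\ell$ exactly once.

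Now choose a basis of the span from among the $D_J$. Every such prime must divide a member of this basis. Each member is smaller than $2^{2n+2}$, so it has at most five such prime factors. By Chebyshev's estimates there are $\Omega(2^n/n)$ primes in the given range. Hence $5(r+1)=\Omega(2^n/n)$.

*Step 3: Counting components.* Let $s$ be the size of the description. Replace its nonzero parameters by variables $w_1,\dots,w_s$, and keep the activation pattern of each chosen piece fixed. The entries of $A_J$ become integer polynomials in $w$. No monomial contains a variable twice, so $\Delta_J(w):=\det A_J(w)$ has degree at most $(N+1)s$.

Choose $J_1,\dots,J_r$ such that the $\rho_{J_i}$ are independent modulo squares, and consider

$$V=\big\{(w,v)\in\mathbb C^{s+1}:\ (v\,\Delta_{J_i}(w))^2=\rho_{J_i}\ \text{ for all }i\in[r]\big\}.$$

By (4), $V$ contains the given parameters together with $v=1/\det A_\emptyset$. Its equations are rational, so by the Nullstellensatz $V$ also contains a point with algebraic coordinates.

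By independence, every change of signs of $\sqrt{\rho_{J_1}},\dots,\sqrt{\rho_{J_r}}$ is induced by an automorphism of $\overline{\mathbb Q}$. These automorphisms map algebraic points of $V$ to points of $V$. The continuous map $(w,v)\mapsto(v\Delta_{J_i}(w))_{i\in[r]}$ therefore takes exactly $2^r$ values on $V$. So $V$ has at least $2^r$ connected components.

By Milnor's theorem [Mil64], a subset of $\mathbb R^m$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{m-1}$ components. Separating real and imaginary parts, we apply this with $m=2s+2$ and $d=2(N+1)s+2$. We obtain

$$r\le(2s+2)\log_2\big(4(N+1)s+4\big).$$

If $s>2^N$, there is nothing to prove. Otherwise the logarithm is $O(N)$, and Step 2 gives $s=\Omega(2^N/N^2)$. ∎

Note that the proof relies on the high algebraic degree of the maps that describe $K_N$ with $N+1$ outputs. It does not address the question, discussed in [HL24], of superpolynomial lower bounds for efficiently computable functions.

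## 4 Examples

We illustrate Theorems 4 and 6 on three families of sets.

### 4.1 Example 1: Balls

Let $q_i=\|c-a_i\|^2-r_i^2$ for $i\in[k]$. All differences $q_i-q_j$ are affine, as is familiar from power diagrams. Hence $\min_iq_i$ and $\max_iq_i$, restricted to a large box, are boundary splines of the union and the intersection of the balls. By Theorem 4 both are network sets, and no general position is needed. In particular, the Euclidean versions of the sets in [AB20] are network sets.

### 4.2 Example 2: Two Ellipsoids

Let $N\ge3$, and consider two ellipsoids in general position whose boundaries meet. Let $Q_1,Q_2$ be the symmetric matrices of order $N+1$ of the homogenized polynomials. If $q_1-tq_2$ splits, then $Q_1-tQ_2$ has rank at most two, so $t$ is a multiple root of $\det(Q_1-tQ_2)$.

Outside a null set of coefficients there is no multiple root. By Theorem 6, the union is then not a network set, and the intersection is not even the convex hull of one. A concrete instance is

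$$q_1=c_1^2+c_2^2+c_3^2-2,\qquad q_2=c_1^2+2c_2^2+3c_3^2-5,$$

for which the determinant is $(1-t)(1-2t)(1-3t)(5t-2)$.

### 4.3 Example 3: Three Ellipsoids in Dimension Three

Condition (iv) of Theorem 6 is not sufficient for $N=3$. Let

$$q_1=c_1^2+2c_2^2+4c_3^2-7,\quad q_2=4c_1^2+c_2^2+2c_3^2-7,\quad q_3=2c_1^2+4c_2^2+c_3^2-7 .$$

Then

$$2q_2-q_1=7(c_1^2-1),\qquad 2q_3-q_2=7(c_2^2-1),\qquad 2q_1-q_3=7(c_3^2-1).$$

The ellipsoids are in general position. At a common zero of $q_1$ and $q_2$ we have $c_1=\pm1$ and $(c_2,c_3)\ne0$, so the two gradients are independent. The other pairs are symmetric. The triple points are $(\pm1,\pm1,\pm1)$, where the gradients have determinant $\pm8\cdot49$.

The three combinations above split, so the intersection of any two of the ellipsoids is a network set. For the intersection of all three, consider the facets through $(1,1,1)$. By (3), the ratios of their weights are uniquely determined, so we would need $t_2=2t_1$, $t_3=2t_2$ and $t_1=2t_3$. This is impossible. Hence the intersection of all three is not the convex hull of a network set.

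## 5 Conclusions

We studied the uncertainty sets that one-class networks describe exactly. A feature space of dimension $N+1$ produces all of them, and for $N\ge3$ no smaller one does. Larger feature spaces are still useful, since a single additional output can save exponentially many parameters.

The describable sets are limited by the way their curved boundary parts meet. Two ellipsoidal parts must meet along hyperplanes with consistent scalings, and for $N\ge3$ an ellipsoid cannot be cut by a polytope. Known bounds on the scenarios should therefore be imposed as explicit constraints in the adversarial problem if they are to be modeled exactly.

Our results concern exact descriptions. They do not rule out good approximations, and they say nothing about which sets a training algorithm finds. Two questions remain open. The first is to extend Theorem 4 to boundaries that contain segments. The second is whether $O(N)$ outputs can always be reached with only a polynomial increase in size.

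## References

[AB20] P. Alexeenko and E. Bitar. Nonparametric estimation of uncertainty sets for robust optimization. arXiv:2004.03069, 2020.

[ABMM18] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

[Ako07] A. V. Akopyan. PL-analogue of the Nash–Kuiper theorem. Preprint (in Russian), 2007.

[AT08] A. V. Akopyan and A. S. Tarasov. A constructive proof of Kirszbraun's theorem. *Mathematical Notes* 84, 2008.

[BH99] W. Baur and K. Halupczok. On lower bounds for the complexity of polynomials and their multiples. *Computational Complexity* 8, 1999.

[BHR+26] F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

[BN99] A. Ben-Tal and A. Nemirovski. Robust solutions of uncertain linear programs. *Operations Research Letters* 25, 1999.

[BN00] A. Ben-Tal and A. Nemirovski. Robust solutions of linear programming problems contaminated with uncertain data. *Mathematical Programming* 88, 2000.

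[Bre81] U. Brehm. Extensions of distance reducing mappings to piecewise congruent mappings on $\mathbb R^m$. *Journal of Geometry* 16, 1981.

[CBD22] A. R. Chenreddy, N. Bandi, and E. Delage. Data-driven conditional robust optimization. *NeurIPS*, 2022.

[CH15] T. Campbell and J. P. How. Bayesian nonparametric set construction for robust optimization. *American Control Conference*, 2015.

[GK20] M. Goerigk and J. Kurtz. Data-driven robust optimization using unsupervised deep learning. arXiv:2011.09769, 2020.

[HBDS23] C. Hertrich, A. Basu, M. Di Summa, and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. *SIAM Journal on Discrete Mathematics* 37, 2023.

[HHL17] L. J. Hong, Z. Huang, and H. Lam. Learning-based robust optimization: Procedures and statistical guarantees. arXiv:1704.04342, 2017.

[HL24] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

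[HS80] J. Heintz and M. Sieveking. Lower bounds for polynomials with algebraic coefficients. *Theoretical Computer Science* 11, 1980.

[KM26] N. Krishnan and E. Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.

[Kra04] S. Krat. *Approximation Problems in Length Geometry*. PhD thesis, Pennsylvania State University, 2004.

[Mil64] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the AMS* 15, 1964.

[Min15] B. Minemyer. Isometric embeddings of polyhedra into Euclidean space. *Journal of Topology and Analysis* 7, 2015. Numbering as in arXiv:1211.0586.

[RVG+18] L. Ruff, R. Vandermeulen, N. Görnitz, L. Deecke, S. A. Siddiqui, A. Binder, E. Müller, and M. Kloft. Deep one-class classification. *ICML*, 2018.

[SHY17] C. Shang, X. Huang, and F. You. Data-driven robust optimization based on kernel learning. *Computers & Chemical Engineering* 106, 2017.

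[Str74] V. Strassen. Polynomials with rational coefficients which are hard to compute. *SIAM Journal on Computing* 3, 1974.

[Zal58] V. A. Zalgaller. Isometric imbedding of polyhedra. *Doklady Akademii Nauk SSSR* 123, 1958.
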